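\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A sharp threshold for resistance to throttling\\ in the capacity allocation game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the capacity allocation game of G\k{a}sior and Drwal, each link earns the total utility of the flows it carries. Their algorithm finds a Pareto-optimal Nash equilibrium, yet a link can profit by throttling some of its flows and letting the algorithm respond. We determine how far any protocol can limit this gain, assuming that it cannot tell a throttled flow from a flow with low demand. For isoelastic utilities with $0<\gamma<1$ and arbitrary routing matrices there is a sharp threshold,
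\[
C_\gamma=\big((1+\gamma)\gamma^{-\gamma/(1+\gamma)}-1\big)^{-1},\qquad C_{1/2}\approx1.124 .
\]
For every $C>C_\gamma$, a centralized protocol limits the gain to a factor $C$ and obtains a constant fraction of the optimal network utility. For every $C<C_\gamma$, there are arbitrarily large networks on which all protocols that limit the gain to $C$, including centralized and randomized ones, lose a factor polynomial in the network size. If no gain is allowed, the best worst-case loss on networks oversubscribed by a factor $\kappa$ is exactly $\kappa^{1-\gamma}$, which a static allocation attains.

\medskip\noindent
\textit{\textbf{Keywords:} capacity allocation, network utility maximization, mechanism design without money, incentive ratio}
\end{abstract}

\section{Introduction}

The links of a large network belong to independent operators, and a rate control protocol is of little use unless these operators are willing to follow it. G\k{a}sior and Drwal \cite{GD} model this situation as a game in which every link divides its capacity among its flows and is paid their utility. They give two algorithms. In the \emph{one-step} algorithm each link fixes its division once. In the \emph{iterated} algorithm a link notices that a flow has stopped growing and passes the unused capacity to other flows. Their main result is that the iterated algorithm ends in a strongly Pareto-optimal Nash equilibrium.

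The equilibrium property says that no link gains by changing its allocation while the other allocations stay fixed. But the other links run an algorithm, so their allocations do not stay fixed. If an operator throttles a flow, the other links conclude that this flow needs less and redistribute its share. Some of that capacity may reach other flows of the same operator. Example~\ref{ex:iter} shows that the resulting gain can be exponential in the number of links.

The natural improvement of the result of \cite{GD} would be a protocol that adapts to the traffic, comes close to the optimal utility, and gives no link a reason to throttle. In this paper we show that no such protocol exists for general networks. We also find the exact amount of manipulation that has to be tolerated before good utility becomes possible.

\subsection{Related Work}

Network utility maximization (NUM) was formulated in \cite{KMT}, and its isoelastic objectives were studied in \cite{MW}. Most work on incentives in this setting treats the sources as players. This includes the analysis of price-anticipating users in \cite{JT} and the study in \cite{GSZS} of whether an end host gains by departing from a congestion control protocol. It is also known that max-min fair rates can be exponentially sensitive to the rate of a single flow \cite{AMO}. Example~\ref{ex:iter} is an instance of that effect.

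Our question belongs to approximate mechanism design without money \cite{PT}. The closest models we know are those in which an agent hides a part of the instance. In \cite{DG} a job hides edges of an assignment problem. For weighted matching, the best deterministic truthful approximation ratio is $2$, and there is a lower bound of about $1.09$ for randomized mechanisms. In \cite{AFKP} a hospital hides vertices of a matching problem. The lower bounds are again constants, and a randomized truthful $2$-approximation exists. A throttling link also hides a part of the instance, but it shares each of its flows with other players. In our setting truthfulness has an unbounded cost, even though rates are divisible.

The \emph{incentive ratio}, the largest factor by which a player can raise its payoff by manipulation, was introduced for markets in \cite{CDZ}. For divisible goods with additive values, maximizing Nash welfare has incentive ratio $2$ \cite{BTWY}. A truthful mechanism that discards resources gives each agent a $1/e$ fraction of its utility in that optimum \cite{CGG}, and the trade-off between these two points is studied in \cite{BTWY}. Gains of coalitions are bounded for particular mechanisms in \cite{FAT,HTYZ}. A link can be viewed as a coalition of flows that maximizes the sum of their utilities, as coalitions do in \cite{FAT}.

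Polynomial lower bounds are known for two other stability requirements: cross-monotonicity of cost shares \cite{IMM} and low sensitivity of approximation algorithms \cite{FY}. We borrow two general techniques. One is averaging over a symmetric family of instances, as in \cite{IMM}. The other, familiar from parallel repetition \cite{Raz}, is that a distribution with small relative entropy to a product distribution has most of its marginals close to the factors.

\subsection{Original contribution}

We consider utilities proportional to $x^{1-\gamma}$ with $0<\gamma<1$, the range for which \cite{GD} defines the Price of Anarchy, and the uniform payoffs of that paper. A protocol maps the demands of the flows to rates, and throttling appears to it as a drop in demand. Its \emph{loss} is the worst ratio of the optimal total utility to the utility it obtains. Let
\begin{equation}\label{eq:C}
\frac1{C_\gamma}=\min_{s>0}\Big(s^\gamma+\frac1s-1\Big)=(1+\gamma)\gamma^{-\gamma/(1+\gamma)}-1 .
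\end{equation}
The minimum is attained at $s=\gamma^{-1/(1+\gamma)}>1$ and lies strictly between $0$ and $1$. Write $N$ for the total number of links and flows, and $\kappa\le N$ for the largest factor by which a link is oversubscribed. For fixed $\gamma$, the best worst-case loss is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Incentive ratio allowed & Best worst-case loss & Proved in\\
\hline
$C_\gamma+\varepsilon$, \ $0<\varepsilon\le1$ & $O(1/\varepsilon)$ & Theorem~\ref{thm:upper}(a)\\
$C_\gamma$ & $O(1+\log\kappa)$ & Theorem~\ref{thm:upper}(b)\\
$C<C_\gamma$ & at least $N^{\delta}$, \ $\delta=\delta(C,\gamma)>0$ & Theorem~\ref{thm:lower}\\
$1$ & exactly $\kappa^{1-\gamma}$ & Proposition~\ref{prop:static}, Theorem~\ref{thm:exact}\\
\hline
\end{tabular}
\end{center}

The main result is the third row. For $\gamma=1/2$, the value used in the experiments of \cite{GD}, tolerating a gain of $13\%$ permits a constant loss, while tolerating only $12\%$ forces a polynomial one. The last row shows that, for flows with equal weights and equal peak rates, the one-step algorithm of \cite{GD} already has the best worst-case loss among protocols that never reward throttling.

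The lower bounds place no limit on communication or computation, and they need only deviations that block flows completely. They use networks with long paths. The protocols in the first two rows are centralized, and their guarantee concerns throttling only.

\subsection{Organization of paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} examines the algorithms of \cite{GD} and gives protocols that reach the threshold. Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:concl} lists the questions that remain open.

\section{Capacity allocation game with throttling}\label{sec:model}

\subsection{Network utility maximization problem}

A network has $L$ links with capacities $c_l>0$, and $R$ flows described by a $0$--$1$ routing matrix $A=[a_{lr}]$. Its size is $N=L+R$. The flows on link $l$ form the set $\R_l=\{r:a_{lr}=1\}$, and every flow uses at least one link. Fix $\gamma\in(0,1)$. At rate $x_r$, flow $r$ has utility
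\[
u_r(x_r)=w_rx_r^{1-\gamma},\qquad w_r>0 .
\]
We omit the usual factor $1/(1-\gamma)$, which cancels in all ratios. The payoff of link $l$ and the social welfare are
\[
Q_l(x)=\sum_{r\in\R_l}u_r(x_r),\qquad \W(x)=\sum_{r=1}^Ru_r(x_r).
\]

Each flow also has a \emph{demand} $d_r\in[0,\infty)$, the largest rate it can currently use. In the terms of \cite{GD}, a positive demand is the capacity of an additional access link private to the flow, and a flow with zero demand is idle. The feasible rates form the set
\[
X(d)=\{x:\ 0\le x\le d,\ Ax\le c\}.
\]
The NUM problem is to maximize $\W$ over $X(d)$, and its value is denoted by $\W^*(d)$. The maximizer is unique by strict concavity. Since $u_r'(0^+)=\infty$, it gives a positive rate to every flow with positive demand.

The \emph{peak rate} of a flow and the \emph{oversubscription} of the network are
\[
\bar x_r=\min_{l:\,a_{lr}=1}c_l,\qquad \kappa=\max_l\frac1{c_l}\sum_{r\in\R_l}\bar x_r .
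\]
Thus $1\le\kappa\le R$. We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. Logarithms are natural unless a base is shown.

\subsection{Definition of protocols and incentives}

A \emph{protocol} for a network is any map $\pi$ that assigns a rate vector $\pi(d)\in X(d)$ to each demand vector $d$. It may depend on the whole network in an arbitrary way.

A strategy of link $l$ in \cite{GD} is a list of limits $s_{lr}$ on the rates of its flows. Suppose that $l$ imposes such limits on top of the protocol. We assume that demands can be learned only from the traffic, so that the protocol then acts on the demands $\min\{d_r,s_{lr}\}$. The iterated algorithm works under the same restriction: it sees that a flow has stopped growing, but it does not see why.

\begin{definition}[incentive ratio]
Link $l$ can \emph{throttle} $d$ to $d'$ if $0\le d'\le d$ and $d'_r=d_r$ for all $r\notin\R_l$. This is called \emph{blocking} if $d'_r\in\{0,d_r\}$ for all $r$. A protocol has \emph{incentive ratio at most $C$}, where $C\ge1$, if
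\begin{equation}\label{eq:ic}
Q_l(\pi(d'))\le C\,Q_l(\pi(d))
\end{equation}
whenever $l$ can throttle $d$ to $d'$.
\end{definition}

\begin{definition}[loss]
A protocol has \emph{loss at most $\rho$} if $\W(\pi(d))\ge\W^*(d)/\rho$ for all $d$.
\end{definition}

\begin{remark}\label{rem:random}
Randomization does not help when payoffs and welfare are measured in expectation. Given a random $x\in X(d)$, define $y$ by $u_r(y_r)=\mathbb E\,u_r(x_r)$. Concavity gives $y\le\mathbb E\,x$, so $y\in X(d)$, and $y$ has the same payoffs and welfare. We therefore consider deterministic protocols only.
\end{remark}

\section{Algorithms for allocating rates}\label{sec:alg}

\subsection{One-step and iterated allocation}

A protocol that never redistributes capacity cannot be manipulated by throttling.

\begin{proposition}\label{prop:static}
The static protocol $\pi_r(d)=\min\{d_r,\bar x_r/\kappa\}$ has incentive ratio $1$ and loss at most $\kappa^{1-\gamma}$. If all weights are equal and all peak rates are equal, the same holds for the one-step algorithm of \cite{GD}.
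\end{proposition}

\begin{proof}
The rates are feasible by the definition of $\kappa$, and none of them rises when demands fall. Every $x\in X(d)$ satisfies $x_r\le\min\{d_r,\bar x_r\}\le\kappa\,\pi_r(d)$, which bounds the loss. With equal weights, the one-step algorithm gives each flow of link $l$ the fixed share $c_l/|\R_l|$. With equal peak rates this share is at least $\bar x_r/\kappa$, so the same argument applies.
\end{proof}

Put $v_r=w_r^{1/\gamma}$ and call $x_r/v_r$ the \emph{level} of flow $r$. In the iterated algorithm each link offers a common level to its unsaturated flows. This level never falls, and flows are frozen when one of their links fills up. At the end, therefore, every flow either meets its demand or has a \emph{bottleneck}, that is, a full link on which no flow has a higher level. Exactly one feasible vector has this property, the weighted max-min fair one (see \cite[Section~6.5.2]{BG}; the argument is unchanged by weights).

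\begin{example}\label{ex:iter}
Let $n\ge2$. The flows are $e_0$, $g_1,\dots,g_n$, and $e_i,e_i'$ for $1\le i<n$. Flows $e_0$ and $g_n$ have $v_r=1$, and all others have $v_r=2^n$. Flow $e_0$ has demand $1$, and the other demands are too large to matter. We describe links by the sets of their flows:
\[
\{e_0,g_1\},\qquad\text{and}\qquad \{g_i,e_i\},\quad\{g_i,e_i'\},\quad\{e_i,e_i',g_{i+1}\}\quad\text{for }1\le i<n .
\]
Choose the capacities so that all these links are full when $g_i$ has level $2i$ and $e_i,e_i'$ have level $2i+1$ (so $e_0$ has level $1$). Add a link $T=\{e_0,g_n\}$ of very large capacity. Each displayed link is a bottleneck for the flow listed last in it, so these levels are the output of the iterated algorithm.

Now let $T$ block $e_0$. Raise the rate of each $g_i$ by $2^{i-1}$, and for $i\ge1$ lower the rates of $e_i$ and $e_i'$ by $2^{i-1}$. The displayed links are full again. Apart from those of $e_0$ and $g_n$, no level moves by more than $1/4$, so the bottlenecks are unchanged and this is the new output. The payoff of $T$ changes from $1+(2n)^{1-\gamma}$ to $(2n+2^{n-1})^{1-\gamma}$.
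\end{example}

Hence the incentive ratio of the iterated algorithm can be $2^{\Omega(N)}$, even with at most three links per flow and three flows per link.

\subsection{Optimal allocation}

The optimal solution of NUM is much harder to manipulate. For $s>0$ define $\varphi(s)=(s-1)(1-s^{-\gamma})\ge0$. Expanding the product and using \eqref{eq:C} gives
\begin{equation}\label{eq:phi}
1+\varphi(s)=s^{1-\gamma}\Big(s^\gamma+\frac1s-1\Big)\ge\frac{s^{1-\gamma}}{C_\gamma}.
\end{equation}

\begin{lemma}\label{lem:opt}
Suppose that link $l$ can throttle $d$ to $d'$. Let $x$ and $y$ be the optimal solutions for $d$ and $d'$, and let $K=\{r:d_r'<x_r\}$. Then $K\subseteq\R_l$ and
\[
Q_l(y)\le C_\gamma\,Q_l(x)+\sum_{r\in K}u_r(y_r).
\]
\end{lemma}

\begin{proof}
If $r\in K$ then $d_r'<d_r$, so $r\in\R_l$. Discard the flows with $d_r=0$. Then $x_r>0$ for all $r$, and $y_r>0$ whenever $d'_r>0$, in particular for $r\notin K$.

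We have $y\in X(d)$, and the vector $z$ with $z_r=\min\{x_r,d_r'\}$ lies in $X(d')$. The first-order optimality conditions give
\[
\sum_ru_r'(x_r)(y_r-x_r)\le0,\qquad \sum_{r:\,d_r'>0}u_r'(y_r)(z_r-y_r)\le0 .
\]
For $r\in K$ we have $z_r=d_r'\ge y_r$, so these terms may be dropped from the second sum. For $r\notin K$ we have $z_r=x_r$. Adding the two inequalities, we obtain
\[
\sum_{r\notin K}\big(u_r'(x_r)-u_r'(y_r)\big)(y_r-x_r)\le\sum_{r\in K}u_r'(x_r)(x_r-y_r)\le\sum_{r\in K}u_r'(x_r)\,x_r .
\]
Put $s_r=y_r/x_r$ and divide by $1-\gamma$. The inequality becomes
\[
\sum_{r\notin K}u_r(x_r)\,\varphi(s_r)\le\sum_{r\in K}u_r(x_r).
\]
Since $\varphi\ge0$ and $u_r(y_r)=u_r(x_r)s_r^{1-\gamma}$, it follows from \eqref{eq:phi} that
\[
\sum_{r\in\R_l\setminus K}u_r(y_r)\le C_\gamma\sum_{r\in\R_l\setminus K}u_r(x_r)\big(1+\varphi(s_r)\big)\le C_\gamma\,Q_l(x).\qedhere
\]
\end{proof}

For $r\in K$ we always have $y_r<x_r$, and in the case of blocking we have $y_r=0$. This gives the following.

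\begin{corollary}\label{cor:opt}
The protocol that returns the optimal solution of NUM has incentive ratio at most $C_\gamma+1$. For blocking, it satisfies \eqref{eq:ic} with $C=C_\gamma$.
\end{corollary}

\subsection{Allocation with rounded demands}

To reach $C_\gamma$ for all deviations, we round the demands so that any throttling looks like blocking, or nearly so. Let $S_\gamma=1/(1-2^{\gamma-1})$.

\begin{theorem}\label{thm:upper}
Every network has
\begin{itemize}
\item[(a)] for each integer $J\ge1$, a protocol with incentive ratio at most $C_\gamma+S_\gamma/J$ and loss at most $2J$;
\item[(b)] a protocol with incentive ratio at most $C_\gamma$ and loss at most $2\lceil\log_2\kappa\rceil+4$.
\end{itemize}
\end{theorem}

\begin{proof}
Both protocols use an auxiliary network with capacities $Jc$, in which each flow $r$ is replaced by $J$ copies $(r,0),\dots,(r,J-1)$ with the same path and weight. Let $x^*$ be the optimal solution for $d$ in the original network.

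(a) The protocol has three steps.
\begin{enumerate}
\item Give copy $(r,j)$ the demand $d_{rj}$ equal to the largest number $2^{j+Jk}\le d_r$ with $k\in\mathbb Z$. If $d_r=0$, put $d_{rj}=0$.
\item Compute the optimal solution $(x_{rj})$ of the auxiliary network.
\item Output the rates $\pi_r$ defined by $u_r(\pi_r)=\frac1J\sum_ju_r(x_{rj})$.
\end{enumerate}
By concavity $\pi_r\le\frac1J\sum_jx_{rj}$, so the output lies in $X(d)$. If $d_r>0$, the demands of the copies of $r$ are $J$ consecutive powers of two, and the largest exceeds $d_r/2$. It is feasible to give that copy the rate $x_r^*/2$ and the other copies nothing. Hence the loss is at most $2J$.

Let link $l$ throttle $d$ to $d'$. In the auxiliary network it then throttles $(d_{rj})$ to $(d'_{rj})$. Let $(y_{rj})$ be the new optimal solution and $K$ the set of copies defined in Lemma~\ref{lem:opt}. We claim that every flow $r$ satisfies
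\begin{equation}\label{eq:copies}
\sum_{j:\,(r,j)\in K}u_r(y_{rj})\le\frac{S_\gamma}J\sum_{i}u_r(x_{ri}).
\end{equation}
We may assume that $d'_r>0$ and that $r$ has a copy in $K$. Among its copies in $K$, let $(r,j)$ have the largest new demand, $h=d'_{rj}$. The new demands are distinct powers of two, so the left side of \eqref{eq:copies} is at most $S_\gamma u_r(h)$.

We have $h<x_{rj}\le d_{rj}$, and $d_{rj}/h$ is a power of $2^J$. Therefore $h\le2^{-J}d_{rj}<d_{ri}$ for every $i$. If some copy had $x_{ri}<h$, moving a little rate to it from copy $j$ would be feasible and would increase the welfare. So $x_{ri}\ge h$ for all $i$, which proves \eqref{eq:copies}. Lemma~\ref{lem:opt} and \eqref{eq:copies} give the incentive ratio $C_\gamma+S_\gamma/J$.

(b) Let $J=\lceil\log_2\kappa\rceil+1$. Give copy $(r,j)$ the demand $2^{-j}\bar x_r$ if this number is at most $d_r$, and demand $0$ otherwise. Solve the auxiliary problem. Then add one more copy of each flow, with the static rate $\min\{d_r,\bar x_r/\kappa\}$, and output the rate whose utility is the mean utility of the $J+1$ copies. The output is feasible by concavity, as before.

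In the auxiliary network every throttling is now a blocking, and throttling does not raise the rates of the static copies. By Corollary~\ref{cor:opt} the incentive ratio is at most $C_\gamma$. If $d_r<\bar x_r/\kappa$, the static copy of $r$ has rate $d_r\ge x_r^*$. Otherwise some auxiliary copy of $r$ has demand at least $x_r^*/2$. The total utility of all copies is thus at least $\W^*(d)/2$, and the loss is at most $2(J+1)$.
\end{proof}

\section{Lower bounds for all protocols}\label{sec:lower}

\subsection{Polynomial loss below the threshold}

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1$ and $1\le C<C_\gamma$. There are $\delta>0$ and networks of arbitrarily large size $N$ on which every protocol with incentive ratio at most $C$ has loss at least $N^\delta$. This holds even if \eqref{eq:ic} is required only for blocking.
\end{theorem}

The proof uses two lemmas. The first gives a fixed network in which blocking raises a payoff in the optimal solution by a factor greater than $C$. We then take a Kronecker power of that network, where this deviation is available once in each coordinate. The second lemma implies that a protocol with small loss divides the utility almost as the optimum does in most coordinates. To deter a deviation in such a coordinate, it has to reduce the total utility by a constant factor relative to the optimum. These factors multiply along a sequence of deviations.

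\begin{lemma}\label{lem:base}
For every $C<C_\gamma$ there is a network $G$ with a link $U$ that carries all flows, a link $T$, and a flow $f\in\R_T$, such that
\[
Q_T(x^1)>C\,Q_T(x^0).
\]
Here $x^0$ is the optimal solution without demand limits, and $x^1$ is the optimal solution when the only demand limit is $d_f=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:C} and continuity, we can choose $s>1$ such that $(s^\gamma+1/s-1)^{-1}>C$ and $\theta=s^{-\gamma}$ is rational. Write $\theta=j/k$ with integers $1\le j<k$, and let $M$ be large. The flows are $f$, $g_1,\dots,g_k$ and $o$. Their weights are $w_r=v_r^\gamma$, where
\[
v_f=\varphi(s),\qquad v_{g_i}=1/k,\qquad v_o=M .
\]
Thus $u_r(x_r)=v_r(x_r/v_r)^{1-\gamma}$. Link $U$ carries all flows, link $T$ carries all flows except $o$, and both have capacity $\varphi(s)+1+M$. For $i\in[k]$, link $H_i$ has capacity $M+\theta$ and carries $o$ and $g_i,\dots,g_{i+j-1}$, with indices taken modulo $k$.

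The vector $v$ is feasible, fills $U$, and gives all flows the same marginal utility. Hence $x^0=v$ and $Q_T(x^0)=1+\varphi(s)$.

Now block $f$. Put $\zeta=(M+\theta)/(M+\theta s)<1$, and give $o$ the rate $\zeta M$ and each $g_i$ the rate $\zeta s/k$. Every link $H_i$ is full. The load of $U$ is
\[
\zeta(M+s)=M+\theta+\zeta s(1-\theta)\le M+\theta+s(1-\theta)=M+1+\varphi(s),
\]
so the rates are feasible. The marginal utility of $o$ is $p=(1-\gamma)\zeta^{-\gamma}$, and that of each $g_i$ is $\theta p$. Flow $o$ uses all $k$ links $H_i$, and each flow $g_i$ uses $j$ of them. So the KKT conditions hold with multiplier $p/k$ on every $H_i$, and these rates are $x^1$. By \eqref{eq:phi},
\[
\frac{Q_T(x^1)}{Q_T(x^0)}=\frac{(\zeta s)^{1-\gamma}}{1+\varphi(s)}=\frac{\zeta^{1-\gamma}}{s^\gamma+1/s-1}.
\]
This exceeds $C$ for large $M$, because $\zeta\to1$.
\end{proof}

Fix this network $G$. For $e\in\{0,1\}$ let $W_e=\W(x^e)$, and let $\mu^e$ be the probability distribution on flows given by $\mu^e_r=u_r(x^e_r)/W_e$.

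The network $G^t$ has a flow ${\bf r}=(r_1,\dots,r_t)$ for every $t$-tuple of flows of $G$, and a link ${\bf l}=(l_1,\dots,l_t)$ for every $t$-tuple of links. Its data are
\[
a_{\bf lr}=\prod_ia_{l_ir_i},\qquad c_{\bf l}=\prod_ic_{l_i},\qquad w_{\bf r}=\prod_iw_{r_i}.
\]
A \emph{state} is a vector $\omega\in\{0,1\}^t$. In state $\omega$, flow $\bf r$ is \emph{idle} if $r_i=f$ and $\omega_i=1$ for some $i$, and \emph{active} otherwise. The demand vector $d^\omega$ is $0$ on idle flows, and equals the largest capacity of $G^t$ on active flows. Define
\[
x^\omega_{\bf r}=\prod_ix^{\omega_i}_{r_i},\qquad \mu^\omega_{\bf r}=\prod_i\mu^{\omega_i}_{r_i},\qquad W_\omega=\prod_iW_{\omega_i}.
\]
The load of a link under $x^\omega$ is a product of loads in $G$, so $x^\omega\in X(d^\omega)$. Moreover $u_{\bf r}(x^\omega_{\bf r})=W_\omega\mu^\omega_{\bf r}$, so $\W(x^\omega)=W_\omega$. The vectors $x^\omega$ and $\mu^\omega$ are positive exactly on the active flows. We write $\KL(\nu\|\mu)=\sum_{\bf r}\nu_{\bf r}\log(\nu_{\bf r}/\mu_{\bf r})$ for the relative entropy.

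\begin{lemma}\label{lem:entropy}
Let $y\in X(d^\omega)$ have welfare $\eta W_\omega>0$, and put $\nu_{\bf r}=u_{\bf r}(y_{\bf r})/\W(y)$. Then
\[
\gamma\,\KL(\nu\|\mu^\omega)\le\log(1/\eta).
\]
In particular, $\eta\le1$.
\end{lemma}

\begin{proof}
Take the KKT multipliers of the links of $G$ at $x^e$ and divide them by $(1-\gamma)W_e$. This gives numbers $\lambda^e_l\ge0$ with $\sum_la_{lr}\lambda^e_l=\mu^e_r/x^e_r$ for every flow with $x^e_r>0$. By complementary slackness, $\sum_l\lambda^e_lc_l=\sum_r\mu^e_r=1$.

In $G^t$, multiply the capacity constraint of each link $\bf l$ by $\prod_i\lambda^{\omega_i}_{l_i}$ and add these inequalities. The coefficients factorize, and we get
\[
\sum_{{\bf r}\text{ active}}\mu^\omega_{\bf r}\,\frac{y_{\bf r}}{x^\omega_{\bf r}}\le1 .
\]
Substitute $(y_{\bf r}/x^\omega_{\bf r})^{1-\gamma}=\eta\nu_{\bf r}/\mu^\omega_{\bf r}$ and apply Jensen's inequality:
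\[
1\ge\eta^{\frac1{1-\gamma}}\sum_{{\bf r}\text{ active}}\nu_{\bf r}\Big(\frac{\nu_{\bf r}}{\mu^\omega_{\bf r}}\Big)^{\frac\gamma{1-\gamma}}
\ge\eta^{\frac1{1-\gamma}}\exp\Big(\frac\gamma{1-\gamma}\KL(\nu\|\mu^\omega)\Big).
\]
Taking logarithms gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m_e=\sum_{r\in\R_T}\mu^e_r$. Lemma~\ref{lem:base} says that $W_1m_1>CW_0m_0$. Choose $\varepsilon\in(0,m_1)$ so small that $\beta>0$, where
\[
\beta=\log\frac{W_1(m_1-\varepsilon)}{C\,W_0(m_0+\varepsilon)},\qquad B=\log\frac{C\,W_0}{W_1}\ge0 .
\]
These constants depend only on $C$ and $\gamma$.

Let $t=3n$, and let $\pi$ be a protocol for $G^t$ that has loss at most $\rho<\infty$ and satisfies \eqref{eq:ic} for blocking. Let $\eta_\omega$ and $\nu^\omega$ be the quantities of Lemma~\ref{lem:entropy} for $y=\pi(d^\omega)$. Then $1/\rho\le\eta_\omega\le1$. Let $p_i(\omega)$ be the probability under $\nu^\omega$ that $r_i\in\R_T$. Call coordinate $i$ \emph{irregular} in state $\omega$ if $|p_i(\omega)-m_{\omega_i}|>\varepsilon$.

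\emph{Few coordinates are irregular.} Since $\mu^\omega$ is a product distribution, $\KL(\nu^\omega\|\mu^\omega)$ is at least the sum of the relative entropies of the $t$ marginals. By Pinsker's inequality, each irregular coordinate contributes at least $2\varepsilon^2$ to this sum (see \cite{CT} for both facts). By Lemma~\ref{lem:entropy}, every state has at most
\[
n_0=\frac{\log\rho}{2\gamma\varepsilon^2}
\]
irregular coordinates.

\emph{One step.} Let $\omega'$ be obtained from $\omega$ by changing $\omega_i$ from $0$ to $1$. Then $W_{\omega'}/W_\omega=W_1/W_0$, and every flow that becomes idle has $r_i=f$. The link $(U,\dots,U)$ carries all flows, so it can turn $d^\omega$ into $d^{\omega'}$ by blocking. For this link, \eqref{eq:ic} reads $\eta_{\omega'}W_{\omega'}\le C\eta_\omega W_\omega$, that is,
\begin{equation}\label{eq:anystep}
\log\eta_{\omega'}-\log\eta_\omega\le B .
\end{equation}
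The link with $T$ in position $i$ and $U$ elsewhere carries exactly the flows with $r_i\in\R_T$, so it can make the same change. For this link, \eqref{eq:ic} reads
\[
\eta_{\omega'}W_{\omega'}\,p_i(\omega')\le C\,\eta_\omega W_\omega\,p_i(\omega).
\]
Call the step \emph{good} if $i$ is irregular in neither $\omega$ nor $\omega'$. For a good step we conclude that
\begin{equation}\label{eq:goodstep}
\log\eta_{\omega'}-\log\eta_\omega\le-\beta .
\end{equation}

\emph{A sequence of steps.} Start from the zero state and change the coordinates to $1$ in a uniformly random order. Let $\omega^{(k)}$ be the state after $k$ changes, and consider the $n$ steps from $\omega^{(k)}$ to $\omega^{(k+1)}$ with $n\le k<2n$. Given $\omega^{(k)}$, the changed coordinate is uniform among its $3n-k>n$ zeros. Given $\omega^{(k+1)}$, it is uniform among its $k+1>n$ ones. Each step therefore fails to be good with probability at most $2n_0/n$.

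So for some order at most $2n_0$ of the $n$ steps are not good. Adding \eqref{eq:anystep} and \eqref{eq:goodstep} along this order gives
\[
-\log\rho\le\log\eta_{\omega^{(2n)}}-\log\eta_{\omega^{(n)}}\le-\beta n+2n_0(\beta+B).
\]
After substituting the value of $n_0$, we obtain
\[
\log\rho\ge\frac{\beta n}{1+(\beta+B)/(\gamma\varepsilon^2)} .
\]
If $G$ has size $N_0$, then $G^t$ has size $N\le N_0^{3n}$. Hence $\rho\ge N^\delta$ for some $\delta>0$ that does not depend on $n$.
\end{proof}

Together with Corollary~\ref{cor:opt}, this shows that a moderate sacrifice of welfare buys no worst-case protection against blocking.

\begin{corollary}
Among all families of protocols with loss $N^{o(1)}$ on general networks, the optimal solution of NUM has the smallest worst-case gain from blocking, namely $C_\gamma$.
\end{corollary}

\subsection{Optimality of one-step allocation}

For incentive ratio $1$ we can determine the loss exactly.

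\begin{theorem}\label{thm:exact}
Let $0<\gamma<1$, $\kappa>1$ and $\varepsilon>0$. There is a network with oversubscription $\kappa$, unit weights and unit peak rates, on which every protocol with incentive ratio $1$ has loss at least $\kappa^{1-\gamma}-\varepsilon$. This holds even if \eqref{eq:ic} is required only for blocking.
\end{theorem}

The network has states in which almost all active flows can be served at full rate. Activating a vanishing fraction of additional flows can place any typical flow on a congested link. The protocol will have to anticipate this and keep almost all rates low.

Fix an integer $q\ge2\kappa+1$ and a number $\tau\ge\sqrt{2\kappa}$. Let $n$ be large, and put
\[
k=\lceil10\kappa\tau\sqrt n\,\rceil,\qquad m=n-k .
\]
Constants in the $O(\cdot)$ notation may depend on $\kappa$, $q$ and $\tau$. A \emph{word} is a partial map $z$ from $[n]$ to $[q]$. Its size $|z|$ is the number of positions where it is defined, and it is \emph{full} if $|z|=n$. For a full word $h$, let $\langle z,h\rangle$ be the number of positions at which $z$ is defined and agrees with $h$.

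There is a flow of weight $1$ for every triple $(j,\sigma,h)\in[n]\times[q]\times[q]^n$. The links are of two kinds.
\begin{itemize}
\item For every nonempty set of flows, a \emph{transit link} carries exactly this set. Its capacity is the number of flows in the set.
\item For every full word $z$ and every integer $\alpha$ with $n/q+4\kappa\tau\sqrt n\le\alpha\le n$, a \emph{narrow link} carries the set
\[
E(z,\alpha)=\{(j,z_j,h):\ j\in[n],\ \langle z,h\rangle=\alpha\}.
\]
Its capacity is $|E(z,\alpha)|/\kappa$, which is at least $n/\kappa\ge1$.
\end{itemize}
All peak rates equal $1$, and the oversubscription is $\kappa$. For a word $z$, the demand vector $d^z$ is $1$ on the flows $(j,\sigma,h)$ with $z_j=\sigma$, which we call active, and $0$ on the others.

\begin{lemma}\label{lem:value}
If $|z'|=m$, then $\W^*(d^{z'})\ge(1-\tau^{-2})\,m\,q^n$.
\end{lemma}

\begin{proof}
Give rate $1$ to the active flows $(j,\sigma,h)$ with $\langle z',h\rangle\le m/q+\tau\sqrt n$, and rate $0$ to all other flows. For uniform $h$, the variable $\langle z',h\rangle$ has mean $m/q$ and variance at most $n$. By Chebyshev's inequality these rates have at least the stated welfare. They respect the transit links, so it remains to check a narrow link $E(z,\alpha)$.

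Let $b=\langle z',z\rangle$, and let $Y=\langle z',h\rangle$ for $h$ chosen uniformly subject to $\langle z,h\rangle=\alpha$. The fraction of the flows in $E(z,\alpha)$ that have rate $1$ is
\[
\frac bn\,\Pr\big[Y\le m/q+\tau\sqrt n\,\big].
\]
We must show that this is at most $1/\kappa$, so we may assume that $b>n/\kappa$.

Write $\alpha/n=1/q+\xi$, so that $\xi n\ge4\kappa\tau\sqrt n$. At a position $j$ where $z'$ is defined, the event $h_j=z'_j$ has probability $1/q+\xi$ if $z'_j=z_j$, and probability $1/q-\xi/(q-1)$ otherwise. Therefore
\[
\mathbb E\,Y\ge\frac mq+\xi\Big(\frac n\kappa-\frac n{q-1}\Big)\ge\frac mq+\frac{\xi n}{2\kappa}\ge\frac mq+2\tau\sqrt n .
\]
To bound the variance, condition on the set $D=\{j:h_j=z_j\}$, which is a uniform $\alpha$-element subset of $[n]$. Given $D$, the variable $Y$ is a sum of independent indicators, so its conditional variance is at most $n$. Its conditional mean is a constant plus $\sum_{j\in D}\theta_j$, for fixed numbers $\theta_j\in\{1,0,-1/(q-1)\}$. This sum is a sample without replacement from numbers in $[-1,1]$, so its variance is at most $\alpha\le n$. Thus $\mathrm{Var}\,Y\le2n$. By Chebyshev's inequality, the probability above is at most $2/\tau^2\le1/\kappa$.
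\end{proof}

Now fix a protocol $\pi$ that satisfies \eqref{eq:ic} for blocking with $C=1$. Define
\[
F(z,h)=\sum_{j:\ z_j\text{ defined}}\pi_{(j,z_j,h)}(d^z)^{1-\gamma}\in[0,n],
\]
so that $\W(\pi(d^z))=\sum_hF(z,h)$. A pair $(z,h)$ has \emph{type} $(i,\alpha)$ if $|z|=i$ and $\langle z,h\rangle=\alpha$. Let $\Phi(i,\alpha)$ be the mean of $F$ over the pairs of this type, and let
\[
P_i(\alpha)=\binom i\alpha q^{-\alpha}(1-1/q)^{i-\alpha}.
\]

\begin{lemma}\label{lem:drop}
For $0\le i<n$,
\[
\sum_{\alpha=0}^iP_i(\alpha)\big(\Phi(i,\alpha)-\Phi(i+1,\alpha+1)\big)^+\le q .
\]
\end{lemma}

\begin{proof}
Let the word $\hat z$ extend $z$ to one new position $j$, and let $H=\{h:F(z,h)>F(\hat z,h)\}$. Consider the transit link that carries the flows whose first component is $j$ or whose last component lies in $H$. It can turn $d^{\hat z}$ into $d^z$ by blocking. Its payoff at $d^z$ is $\sum_{h\in H}F(z,h)$. Its payoff at $d^{\hat z}$ is at most $\sum_{h\in H}F(\hat z,h)+q^n$, because only $q^n$ active flows have first component $j$ and each has utility at most $1$. So \eqref{eq:ic} gives
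\begin{equation}\label{eq:sens}
q^{-n}\sum_h\big(F(z,h)-F(\hat z,h)\big)^+\le1 .
\end{equation}

Choose a uniform word $z$ of size $i$, a uniform extension $\hat z$, and an independent uniform $h$. The event that $\langle z,h\rangle=\alpha$ and $\langle\hat z,h\rangle=\alpha+1$ has probability $P_i(\alpha)/q$. Within this event, each pair of type $(i,\alpha)$ occurs with $n-i$ extensions, and each pair of type $(i+1,\alpha+1)$ occurs with $\alpha+1$ predecessors. Given the event, $(z,h)$ and $(\hat z,h)$ are therefore uniform in their types. By Jensen's inequality, the conditional mean of $(F(z,h)-F(\hat z,h))^+$ is at least $(\Phi(i,\alpha)-\Phi(i+1,\alpha+1))^+$. The events for different $\alpha$ are disjoint, so the claim follows from \eqref{eq:sens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $I$ be the set of integers $\alpha$ with $|\alpha-m/q|\le\tau\sqrt n$. For large $n$ we have $I\subseteq[0,m]$. For $\alpha\in I$ and $0\le g<k$,
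\[
\frac{P_{m+g+1}(\alpha+g+1)}{P_{m+g}(\alpha+g)}=\frac{m+g+1}{q(\alpha+g+1)}\ge1-O(n^{-1/2}).
\]
Since $k=O(\sqrt n)$, there is a constant $\Lambda$, independent of $n$, such that $P_m(\alpha)\le\Lambda P_{m+g}(\alpha+g)$ for all these $\alpha$ and $g$. Apply Lemma~\ref{lem:drop} for $i=m,\dots,n-1$ and add the results. The differences telescope, and we obtain
\begin{equation}\label{eq:tele}
\sum_{\alpha\in I}P_m(\alpha)\big(\Phi(m,\alpha)-\Phi(n,\alpha+k)\big)\le\Lambda qk=O(\sqrt n).
\end{equation}

For $\alpha\in I$ we have
\[
n\ge\alpha+k\ge\frac nq+k\Big(1-\frac1q\Big)-\tau\sqrt n\ge\frac nq+4\kappa\tau\sqrt n .
\]
So $E(z,\alpha+k)$ is a narrow link for every full word $z$. The mean rate of its flows is at most $1/\kappa$, and by concavity their mean utility is at most $\kappa^{\gamma-1}$. Hence $\Phi(n,\alpha+k)\le n\kappa^{\gamma-1}$.

By Chebyshev's inequality, $\sum_{\alpha\notin I}P_m(\alpha)\le\tau^{-2}$. Combining these facts with \eqref{eq:tele}, the mean welfare of $\pi$ over the words of size $m$ is
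\[
q^n\sum_\alpha P_m(\alpha)\Phi(m,\alpha)\le q^n\big(n\kappa^{\gamma-1}+n\tau^{-2}+O(\sqrt n)\big).
\]
By Lemma~\ref{lem:value}, the loss is at least
\[
\frac{1-\tau^{-2}}{\kappa^{\gamma-1}+\tau^{-2}}-O(n^{-1/2}),
\]
with a constant that does not depend on $\pi$. Choosing first $\tau$ and then $n$ large makes this at least $\kappa^{1-\gamma}-\varepsilon$.
\end{proof}

\begin{remark}
Adding a private link of capacity $\bar x_r$ to flow $r$ changes neither the feasible rates nor $\kappa$. With $O(LR)$ such links we can join the consecutive links of each flow into a path of a directed graph, and make all paths equally long. The path length payoffs of \cite{GD}, which divide the utility of a flow equally among its links, are then a constant multiple of the uniform payoffs. So Theorems~\ref{thm:lower} and~\ref{thm:exact} also hold for flows along paths of a graph and for path length payoffs, with a smaller $\delta$ in Theorem~\ref{thm:lower}.
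\end{remark}

\section{Conclusions}\label{sec:concl}

The equilibrium of \cite{GD} is stable against deviations to which the network does not respond. We have shown what it costs to extend this stability to throttling against a responding protocol, for $0<\gamma<1$ and demands that can be learned only from the traffic. Complete protection leaves nothing better, in the worst case, than a static division of capacity. Partial protection costs a polynomial factor until the tolerated gain reaches $C_\gamma$, and only a constant factor beyond that value.

Several questions remain open. We have not determined the best exponent $\delta$ for $1<C<C_\gamma$, nor whether the logarithmic loss at $C_\gamma$ is necessary. Our hard networks have long paths, and those of Theorem~\ref{thm:exact} are also very large, so networks with paths of bounded length may allow better protocols. Finally, the case $\gamma\ge1$ needs a different treatment, since there a blocked flow has utility $-\infty$.

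\end{document}
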